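# A Closer Shave:

Claude

*Autonomous unpublished manuscript*

# How Quiet Worlds Shorten the Case for Ockham's Razor

**Abstract**

Kelly (2002) showed that a method which converges to the truth with optimal transfinite bounds on its retractions or errors must obey Ockham's razor. His proof calculates how far into debt Nature can drive an underfunded learner. I give a short proof of the same theorem, under the same definitions, that needs no such calculation. An answer is Ockham exactly when it is correct in all worlds that present no further anomalies, and a least-counterexample argument shows that an efficient learner has nothing to spend in those worlds.

## 0.1 Efficiency and Ockham's Razor

If the truth may well be complicated, why should someone who wants the truth start with a simple theory? Kevin Kelly (2002) replies that it costs less. Inquiry is paid for in errors and retractions, and a learner who keeps either cost as low as possible in the worst case has no choice but to follow Ockham's razor.[1]

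In elementary examples the reason is plain. Nature can display simple data until the learner gives up a complicated guess, and she still has all her surprises in hand. The general theorem is harder. Budgets are transfinite, costs may be paid early or late, errors cannot be seen when they are made, and there may be no simplest world. Kelly's proof draws on eleven auxiliary propositions (his 5, 6, 10–16, 18 and 19). The central one is a four-part transfinite induction that measures the learner's shortfall. Related theorems have since been proved under other definitions, but I know of no other proof of this one.[2]

My aim is to show that the shortfall need not be measured. It is enough to look at the least balance that is ever too small. Because it is least, the learner's finances from then on are so constrained that they contradict the definition of simplicity.[3]

[1] Counting retractions goes back to Putnam (1965), and counting them down from an ordinal to Freivalds and Smith (1993). Schulte (1999) used retraction bounds to constrain theory choice.

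[2] The closest results are those of Luo and Schulte (2006). They characterize ordinal mind-change complexity in language learning by accumulation order, and show that uniformly optimal learners conjecture languages of maximal order. De Brecht (2013) relates ordinal mind-change bounds to levels of discontinuity. In those settings the counter must fall when the mind changes, so early payment, late payment and payment for errors do not arise. The later Ockham theorems (Kelly 2004, 2007; Kelly and Mayo-Wilson 2010; Genin and Kelly 2019) use different standards of efficiency.

[3] Comparing a rank with a counter by induction is standard in the mind-change literature. From Kelly (2002) I take the framework, Nature's waiting strategy (proposition 5), the benchmark accountants and, with a small change, the benchmark method (proposition 6), and the use of an induction hypothesis to show that those accountants are stingy. Proposition 4 develops his remark that the Ockham answer is right if no anomalies occur. Treating prepayments as credit is familiar from amortized analysis (Tarjan 1985). What I add is the exact form of proposition 4 for truncated complexity, and the least-counterexample proof of proposition 7 that it permits.

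## 0.2 The Main Results

A **problem** is a nonempty set of worlds, in which each world $w$ has an infinite input stream and a correct answer $A_w$. A **node** is a finite initial segment of one of these streams. The nodes **above** $\sigma$ are $\sigma$ and its extensions, and a **step** extends a node by one input. The **subproblem** at $\sigma$ consists of the worlds through $\sigma$.

A **method** assigns to each node an answer or '?'. It **solves** a problem or subproblem if its output is eventually always correct in each world concerned. An **error** is an output of an incorrect answer. A **retraction** is a step at which an answer is replaced by another answer or by '?'. Efficiency, anomaly complexity $s$, anomalies and Ockham answers are Kelly's concepts, and are defined in sections 0.4 and 0.5.

The theorem to be proved is Kelly's proposition 1.

**Proposition 1** *Every retraction-efficient solution to a problem, and every error-efficient solution, obeys Ockham's razor in that problem.*

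Nothing is assumed about the number of worlds, inputs or answers, or about the size of the bounds. In fact, efficiency at a single node suffices for obedience at that node. Let $c(\sigma)$ be the least cost bound achievable in the subproblem at $\sigma$, and put

$$f=s\ \text{ for retractions},\qquad f=\omega\cdot s\ \text{ for errors}.$$

**Proposition 2** *For either cost and every node $\sigma$, $c(\sigma)=f(\sigma)$. If $M$ solves the subproblem at $\sigma$ under bound $c(\sigma)<\infty$, then*

1. *$M$ incurs no cost in that subproblem in any world without anomalies after $\sigma$;*
2. *$M(\sigma)$ is '?' or an Ockham answer at $\sigma$.*

The identity $c=f$ recovers Kelly's proposition 5. His two characterizations of efficiency (his propositions 2 and 3) follow as well.

**Proposition 3** *Let $M$ solve a problem that has an efficient solution. Then $M$ is error-efficient if and only if it obeys Ockham's razor, and retraction-efficient if and only if it retracts only at anomalies.*

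These are proved in Appendix I from four lemmas in Appendix II. No result of Kelly's is assumed.

## 0.3 An Efficiency Argument from Quiet Worlds

One of Kelly's examples shows the idea. A box of unknown size is certain to appear. Its size is then visible, and the eggs in it are revealed one by one at unannounced times. The question is how many eggs there are.

Once a box of size $n$ and $k$ eggs have been seen, the complexity is $n-k$. Before the box appears it is $\omega^-$, a quantity above every integer but below $\omega$. There is then no simplest world, since a larger empty box is always possible. But each egg is an anomaly and the arrival of the box is not. So there are *quiet* worlds, those that never present an anomaly, and they all agree on the answer "no eggs". That is the Ockham answer.

Suppose that the learner's retraction budget always equals the current complexity. The accounting rules then allow payments only at anomalies. Nothing can be paid in a quiet world, so the learner cannot afford a first answer that is wrong in one. That is Ockham's razor. The remaining task is to show that a learner cannot gain by running the balance below the complexity, and proposition 7 does so.

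## 0.4 Efficiency Defined

The **extended ordinals** are obtained by inserting a **non-ordinal** $\lambda^-$ (Kelly's $\overleftarrow{\lambda}$) immediately below each limit ordinal $\lambda$. They are well-ordered, and all suprema are taken among them. The symbol $\infty$ exceeds them all. Write $\alpha\oplus k$ for the $k$th successor of $\alpha$ in this order. It is an ordinal whenever $k>0$.

Extend ordinal multiplication by $\omega\cdot\lambda^-=(\omega\cdot\lambda)^-$ and $\omega\cdot\infty=\infty$. The map $\gamma\mapsto\omega\cdot\gamma$ is strictly increasing, and sends ordinals to ordinals and non-ordinals to non-ordinals.

For subtraction, write an ordinal as $\lambda+n$, with $\lambda$ zero or a limit and $n$ finite. Then $(\lambda+n)-k$ is $\lambda+(n-k)$ if $k\le n$. It is $\lambda^-$ if $k>n$ and $\lambda>0$, and is undefined otherwise.[4]

An **accountant from** $\sigma$ assigns to each node $\tau$ above $\sigma$ an extended ordinal **balance** $a(\tau)$, which never increases, and to each step a finite **withdrawal**. She may withdraw $k>0$ units only from an ordinal balance $\alpha$ for which $\alpha-k$ is defined, and the new balance must be at most $\alpha-k$. When the cost is retractions, she may withdraw at most one unit per step. When it is errors, any available finite sum is allowed.

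She **covers** $M$ if, in each world through $\sigma$, her total withdrawal is at least $M$'s cost in the subproblem at $\sigma$. That cost is the number of retractions after $\sigma$, or the number of errors from $\sigma$ onward, inclusive.

Fix one of the two costs. By recursion on $\alpha$, say that $M$ solves the subproblem at $\sigma$ **under bound** $\alpha$ if it solves that subproblem and is covered by an accountant from $\sigma$ who has $a(\sigma)=\alpha$ and is **stingy**:

$$a(\tau)\le c(\tau)\quad\text{for each $\tau$ above $\sigma$ with } c(\tau)<\alpha .$$

Here $c(\tau)$ is the least bound under which some method solves the subproblem at $\tau$, or $\infty$ if there is none. A method is **efficient** if, for every node $\sigma$, it solves the subproblem at $\sigma$ under bound $c(\sigma)<\infty$.

[4] Kelly's section 0.5 prints $n>k$ for the second case. This is a misprint, as his examples and proofs show.

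## 0.5 Simplicity and Ockham's Razor Defined

Each world has a **simplicity degree** $s(w)$. The **anomaly complexity** $s(\rho)$ of a node is the supremum of the degrees of the worlds through it, so it never increases along a world. The degrees are defined recursively, as follows.

An answer is **$\gamma$-verified** at $\rho$ if it is correct in every world through $\rho$ of degree at least $\gamma$. A node $\tau$ above $\rho$ is **$\gamma$-dry** given $\rho$ if no node from $\rho$ up to, but excluding, $\tau$ has an ordinal complexity below $\gamma$. Call $A$ **$\gamma$-secure** at $\rho$ if

- (s1) $A$ is $\gamma$-verified at $\rho$, and
- (s2) if $\gamma$ is a non-ordinal, $A$ is $s(\tau)$-verified at each $\tau$ that is $\gamma$-dry given $\rho$.

Then $s(w)$ is the least extended ordinal $\gamma$ such that $A_w$ is $\gamma$-secure at some node of $w$, or $\infty$ if there is none.[5]

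An answer is **Ockham** at $\sigma$ if it is $s(\sigma)$-secure at $\sigma$. A method obeys **Ockham's razor** if it outputs only Ockham answers and '?'.

Let $g$ be any nonincreasing function on nodes. A **break** of $g$ is a step at which $g$ falls from an ordinal value. Thus an accountant can withdraw only at breaks of her balance. An **anomaly** is a break of $s$. A world through $\rho$ is **$g$-quiet from** $\rho$ if $g$ has no break along it after $\rho$. Finally, the complexity **truncated** at $\gamma$ is

$$s_\gamma=\min(s,\gamma).$$

[5] "Secure" is only an abbreviation for Kelly's clauses s1 and s2, which become his o1 and o2 when $\gamma=s(\rho)$. The recursion is legitimate: instances of (s2) with $s(\tau)\ge\gamma$ follow from (s1), and everything else depends only on the assignment of degrees below $\gamma$.

## 0.6 References

de Brecht, M. (2013) "Levels of Discontinuity, Limit-Computability, and Jump Operators", arXiv:1312.0697.

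Freivalds, R. and C. Smith (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237–271.

Genin, K. and K. Kelly (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Studia Logica* 107: 949–989.

Kelly, K. (2002) "A Close Shave with Realism: How Ockham's Razor Helps Us Find the Truth", draft of December 6, Carnegie Mellon University.

Kelly, K. (2004) "Justification as Truth-Finding Efficiency: How Ockham's Razor Works", *Minds and Machines* 14: 485–505.

Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-Finding Efficiency", *Theoretical Computer Science* 383: 270–289.

Kelly, K. and C. Mayo-Wilson (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679–712.

Luo, W. and O. Schulte (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989–1011.

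Putnam, H. (1965) "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30: 49–57.

Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1–31.

Tarjan, R. (1985) "Amortized Computational Complexity", *SIAM Journal on Algebraic and Discrete Methods* 6: 306–318.

## 0.7 Appendix I: Proofs of Main Propositions

**Proof of propositions 1 and 2.** Proposition 1 is proposition 2.2 applied at every node. For proposition 2, first observe:

> (∗) If $f(\tau)<\infty$, and $c(\zeta)=f(\zeta)$ for all $\zeta$ with $c(\zeta)<f(\tau)$, then $c(\tau)\le f(\tau)$.

Indeed, proposition 6 supplies a solution at $\tau$ covered by an accountant with balance $f$, and the hypothesis makes her stingy.

Now argue by induction on $\alpha=c(\sigma)<\infty$. Let $M$ be any method that solves the subproblem at $\sigma$ under bound $\alpha$, and let $a$ be its accountant's balance. I claim that $a(\tau)\le f(\tau)$ for each $\tau$ above $\sigma$. This is immediate if $f(\tau)\ge\alpha$. Otherwise the induction hypothesis and (∗) give $c(\tau)\le f(\tau)<\alpha$, and stinginess gives $a(\tau)\le c(\tau)$.

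So proposition 7 applies. It yields $\alpha=f(\sigma)$ and part 1. A solution must retract each of its errors, so under either cost $M(\sigma)$ is not an error in any world that is $s$-quiet from $\sigma$. Part 2 follows by proposition 4.

Finally, if $c(\sigma)=\infty$, then (∗) and the cases already proved give $f(\sigma)=\infty$. ⊣

**Proof of proposition 3.** By proposition 2, $c=f<\infty$ everywhere, so the accountants of proposition 6 are stingy and start at the optimal bound. They cover the retractions of a method that retracts only at anomalies. They also cover the errors of an Ockham method, since by proposition 4 each of its errors is followed by an anomaly. This proves both "if" statements.

The converse for errors is proposition 1. For retractions, note that some world is $s$-quiet from any given node $\tau$. If no node above $\tau$ has ordinal complexity, any world through $\tau$ will do. Otherwise take a shortest such node $\theta$ and a world through it of degree $s(\theta)$. One exists because an ordinal is zero or a successor among the extended ordinals, so the supremum is attained. If the step from $\sigma$ to $\tau$ is not an anomaly, this world is also $s$-quiet from $\sigma$. By proposition 2.1, a retraction-efficient method does not retract at that step. ⊣

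## 0.8 Appendix II: Lemmas

**Proposition 4 (quiet world lemma)**

1. *If $A_w$ is $s(w)$-secure at a node $\rho$ of $w$, then $s(\rho)=s(w)$. Hence $s$ eventually equals $s(w)$ along $w$.*
2. *Let $\gamma\le s(\rho)$ be an extended ordinal. An answer is $\gamma$-secure at $\rho$ if and only if it is correct in every world that is $s_\gamma$-quiet from $\rho$.*

*In particular, if $s(\rho)<\infty$, an answer is Ockham at $\rho$ if and only if it is correct in every world that is $s$-quiet from $\rho$.*

Part 1: if $s(w)=\infty$, then $s=\infty$ all along $w$. Otherwise, any world through $\rho$ of degree at least $s(w)$ has answer $A_w$, so $\rho$ witnesses that its degree is at most $s(w)$.

Part 2: let $w$ pass through $\rho$. If $s(w)\ge\gamma$, then $s_\gamma$ is constant along $w$, so $w$ is quiet. These are the worlds in which (s1) demands correctness.

If $s(w)<\gamma$, let $\tau$ be the first node of $w$ with $s(\tau)=s(w)$. Along $w$, the function $s_\gamma$ equals $\gamma$ at $\rho$, eventually falls from every value it takes before $\tau$, and is constant from $\tau$ on. So $w$ is quiet just in case $\gamma$ is a non-ordinal and $\tau$ is $\gamma$-dry given $\rho$. These are exactly the further worlds in which (s2) demands correctness, since $\tau$ is dry if any later node of $w$ is. ⊣

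**Proposition 5 (waiting lemma)** *If $M$ solves the subproblem at $\tau$ and $\gamma<s(\tau)$, then the number of errors $M$ commits from $\tau$ onward is unbounded over the worlds that are $s_\gamma$-quiet from $\tau$.*

Choose $w$ through $\tau$ with $s(w)>\gamma$. Given $N$, follow $w$ to a node $\rho$ by which $M$ has output $A_w$ more than $N$ times since $\tau$. By the definition of $s(w)$, $A_w$ is not $\gamma$-secure at $\rho$. By proposition 4, it is incorrect in some world that is $s_\gamma$-quiet from $\rho$. That world is also $s_\gamma$-quiet from $\tau$, since $s_\gamma=\gamma$ between $\tau$ and $\rho$. ⊣

**Proposition 6 (benchmark lemma)** *Let $s(\sigma)<\infty$. There is an accountant from $\sigma$, with balance $f$, who covers every method that retracts only at anomalies (retraction case), or whose every error is followed by an anomaly (error case). Some solution to the subproblem at $\sigma$ has both properties.*

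At each anomaly, withdraw one unit in the retraction case, and the length of the node reached in the error case. This is legal because $f$ falls from an ordinal $\alpha$. In the error case $\alpha$ is a limit, so $\alpha-k=\alpha-1$ for all $k>0$. Each withdrawal pays for a retraction at that step, or for all earlier errors.

For the solution, let $M$ choose afresh at $\sigma$, immediately after each anomaly, and immediately after each output of '?'. It chooses an Ockham answer if one exists, and '?' otherwise. Elsewhere it repeats its last answer, so it retracts only at anomalies.

A world $w$ through $\sigma$ has only finitely many anomalies after $\sigma$, by well-ordering. After the last (or from $\sigma$, if there are none), $M$ outputs only $A_w$ or '?', by proposition 4. It remains to exclude an endless run of '?'. By proposition 4.1, $A_w$ is Ockham at some node $\rho$ from which $s$ is constant along $w$. Any world that is $s$-quiet from a later node of $w$ is then $s$-quiet from $\rho$, so $A_w$ remains Ockham along $w$. Hence $M$ converges to $A_w$. ⊣

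**Proposition 7 (no slack lemma)** *Suppose that $M$ solves the subproblem at $\sigma$ and is covered by an accountant from $\sigma$ with $a\le f$. Then $a(\sigma)=f(\sigma)$, and $M$ incurs no cost in that subproblem in any world that is $s$-quiet from $\sigma$.*

All nodes considered are above $\sigma$. Let $u(\tau)$ be the total withdrawn between $\sigma$ and $\tau$.

**Error case.** It suffices to show that $a=\omega\cdot s$ everywhere, for then nothing is withdrawn in a world that is $s$-quiet from $\sigma$. Suppose not, and choose $\tau$ with $a(\tau)<\omega\cdot s(\tau)$ so that $\beta=a(\tau)$ is least. By minimality,

$$a=\min(\beta,\ \omega\cdot s)\quad\text{above }\tau .$$

Division by $\omega$ puts $\beta$ in one of two forms:

- (i) $\beta=\omega\cdot\gamma$, with $\gamma$ a non-ordinal;
- (ii) $\beta=\omega\cdot\gamma+n$ or $\beta=(\omega\cdot(\gamma+1))^-$, with $\gamma$ an ordinal and $n$ finite.

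Put $n=0$ when $\beta$ is a non-ordinal. Since $\omega\cdot\gamma\le\beta<\omega\cdot s(\tau)$, we have $\gamma<s(\tau)$.

Follow, from $\tau$, any world that is $s_\gamma$-quiet from $\tau$. In case (i), $a=\omega\cdot s_\gamma$ has no break, so nothing more is withdrawn. In case (ii), $s$ stays at least $\gamma$, so $a$ can fall only once, from $\beta$ to $\omega\cdot\gamma$, and at most $n$ more units are withdrawn. Thus $M$ commits at most $u(\tau)+n$ errors from $\tau$ onward in every such world. This contradicts proposition 5.

**Retraction case.** The same argument works once prepayments are credited back to the balance. Let $r(\tau)$ count the retractions between $\sigma$ and $\tau$, and put

$$m=\min(u,r),\qquad b=a\oplus(u-m).$$

Each withdrawal lowers $a$ and raises $u$ by one, so $b\oplus m=a\oplus u$ never increases. Since $m$ never decreases, $b$ never increases, and it falls whenever $m$ rises. Such a fall is a break. For if $u>m$ before the step, then $b$ is an ordinal there. If $u=m$, the step must include a withdrawal, so $b=a$ is again an ordinal there.

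If $M$ retracts after $\tau$ in some world, then $r$ comes to exceed $r(\tau)$. By covering so does $u$, and hence $m$ rises after $\tau$. Therefore:

> (†) In a world that is $b$-quiet from $\tau$, $M$ never retracts after $\tau$, and so commits no error from $\tau$ onward.

Next:

> (‡) If $b(\tau)=\gamma\le s(\tau)$ and $s_\gamma\le b$ above $\tau$, then every world that is $s_\gamma$-quiet from $\tau$ is $b$-quiet from $\tau$.

Above $\tau$ we have $a\le s$ and $a\le b\le\gamma$, so $a\le s_\gamma\le b$. The equality $s_\gamma=b$ holds at $\tau$, and it suffices to check that it survives each step along such a world. If the common value is an ordinal, $s_\gamma$ keeps that value, and $b$ can neither rise nor fall below $s_\gamma$. If it is a non-ordinal, then $u\le r$ and $a=b$, so no withdrawal is possible. After the step we still have $u\le r$, so $a=b$, and $s_\gamma$ lies between them. This proves (‡).

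Now suppose that $b(\tau)<s(\tau)$ for some $\tau$, and choose $\tau$ so that $\gamma=b(\tau)$ is least. By minimality, $s_\gamma\le b$ above $\tau$. Then (†) and (‡) contradict proposition 5.

So $s\le b$ everywhere, and in particular $s(\sigma)\le b(\sigma)=a(\sigma)\le s(\sigma)$. Applying (†) and (‡) with $\tau=\sigma$ and $\gamma=s(\sigma)$ completes the proof. ⊣
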